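# Exact trade-off between sparsity and confidence in degree-corrected mixed membership model: two communities and symmetric weak contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the mixed membership of every node is a basic task in network analysis. Under the degree-corrected mixed membership (DCMM) model, Qing and Wang bounded the node-wise error of their algorithm Mixed-RSC with probability $1-o(n^{-a})$, and pointed to a trade-off between this probability and the sparsity of the network. Here we determine the trade-off exactly, in the local minimax sense. We consider balanced networks with comparable degrees in the regime of consistency, with only one pure node guaranteed per community. For two communities we obtain the exact asymptotic error at every level $a\ge0$. For any fixed number of weakly separated, symmetric communities and the entry-wise loss, the error in units of an explicit noise level is
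$$\psi(a)=\tfrac12\big(\sqrt{4+2a}+1+\sqrt a\big)\quad(a\le1),\qquad \psi(a)=\tfrac12\big(\sqrt{4+2a}+\sqrt{2+2a}\big)\quad(a\ge1).$$
In this setting every estimator is matched or beaten, at all levels simultaneously, by one member of a one-parameter family of polynomial-time estimators, and no estimator is optimal at two levels. For two weakly separated communities, Mixed-RSC with the support vectors as corners is optimal at no level, for any deterministic regularizer.

## 1 Introduction

Many networks are organized in communities, and a node often belongs to several of them. The stochastic blockmodel (Holland et al., 1983) has been extended to allow unequal degrees (Karrer and Newman, 2011) and mixed memberships (Airoldi et al., 2008). The DCMM model of Jin, Ke and Luo (2017) allows both.

Let $A$ be the adjacency matrix of an undirected network with $n$ nodes and a known, fixed number $K\ge2$ of communities. Node $i$ has a degree parameter $\theta(i)\in(0,1]$ and a membership vector $\pi_i$ in the probability simplex $\mathcal S\subset\mathbb R^K$. It is *pure* if $\pi_i$ is a vertex of $\mathcal S$. The entries $A(i,j)$, $i\le j$, are independent Bernoulli variables, and
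$$\mathbb E[A]=\Omega=\Theta\Pi P\Pi'\Theta .$$
Here $\Theta=\mathrm{diag}(\theta)$, the rows of $\Pi$ are the $\pi_i'$, and $P$ is symmetric with entries in $[0,1]$. We always impose the usual identifiability conditions:

- (I1) $P$ is non-singular and has unit diagonal.
- (I2) Every community contains a pure node.

Qing and Wang (2020) estimate $\Pi$ from the cone formed by the eigenvectors of the regularized Laplacian. For balanced networks with comparable degrees, their Corollary 3.8 bounds the largest row error by $O(\varepsilon_n)$, where
$$\varepsilon_n=\frac{\sqrt{\log n}}{\theta_{\min}|\lambda_K(P)|\sqrt n}.$$
The bound is stated with probability $1-o(n^{-a})$, where $a=4\alpha-1$ in their notation and $a=3$ is the standard choice. After their Theorem 3.6 they argue that a sparser network must be paid for by a smaller probability of success. An order bound cannot measure this trade-off, because $a$ affects only the hidden constant. We therefore ask for the best constant as a function of $a$.

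We briefly review related work. Node-wise upper bounds appear in Jin, Ke and Luo (2017) and Mao et al. (2018, 2021). Jin and Ke (2017) and Ke and Wang (2022) prove minimax lower bounds for average losses. Noskov and Panov (2023) and Jiang and Fan (2024) treat the other model parameters. Park and Arroyo (2026) determine the row-wise rate in a multilayer model up to a factor $\sqrt{\log n}$. These results concern rates. Xie (2021) and Bhattacharya et al. (2023) give limit distributions for particular estimators.

Two papers are closest in mechanism. Jin et al. (2024) study the outward bias of extreme-point vertex hunting under Gaussian noise, and give upper bounds with explicit constants. Carpentier et al. (2021) find, up to constants, the minimax risk for the smallest mean of a Gaussian sequence, using a shifted minimum when few coordinates attain it. We know of no earlier determination of the minimax constant for memberships as a function of the confidence level.

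We obtain four results, all under the regularity condition (A1) of Section 3.

1. For $K=2$ we find the exact local minimax error at every level $a$, and attain it in polynomial time (Theorem 3.5).
2. Suppose $P\to\mathbf 1\mathbf 1'$, which we call *weak contrast*, and assume a sign condition that holds for $K=2$ and for symmetric networks. For the entry-wise loss we find the optimal error curves over all levels at once. In particular, adaptation to the level is impossible (Theorem 3.6).
3. For the standard network of Qing and Wang under weak contrast, this gives the exact sparsity needed for a prescribed accuracy and probability (Corollary 3.7).
4. For $K=2$ and weak contrast, no deterministic regularizer makes Mixed-RSC, with the support vectors as corners, optimal (Theorem 3.8).

Several tools are borrowed. Our first step is the one-step refinement of Xie and Xu (2023), analyzed by the leave-one-out method of Abbe et al. (2020). Our pilot corners use the maximum volume rule of Winter (1999). The lower bound uses the truncated second moment method of sparse detection (Ingster, 1997). Reducing a sup-norm constant to a deterministic extremal problem follows the spirit of Donoho (1994). Minimax quantiles are studied in general by Ma et al. (2024), and estimators that must depend on the confidence level are known in mean estimation (Devroye et al., 2016).

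*Notations.* Vectors are columns, $X'$ is the transpose of $X$, and $\|\cdot\|$ is the Euclidean or spectral norm. The vectors $e_k$ form the standard basis and $\mathbf 1$ is the all-ones vector. Eigenvalues $\lambda_k(\cdot)$ are ordered by decreasing magnitude. We write $\theta_{\min},\theta_{\max}$ for the extreme degree parameters, $t_+=\max(t,0)$, and $\lesssim,\asymp$ for comparisons up to constants. Put
$$x_i=\theta(i)\pi_i,\qquad X=\Theta\Pi,\qquad W=A-\Omega,\qquad \mathrm{mem}(x)=\frac{x}{\mathbf 1'x},\qquad Q_\pi=I-\pi\mathbf 1' .$$
Thus $\Omega=XPX'$ and $\pi_i=\mathrm{mem}(x_i)$.

## 2 Methodology

### 2.1 Perturbing the Ideal Cone

The points $x_i$ lie in a cone whose corners $e_1,\dots,e_K$ are marked by pure nodes. Replacing the corners by the columns of a matrix $B$ turns $(x_i,P)$ into $(B^{-1}x_i,B'PB)$ and leaves $\Omega$ unchanged. The first lemma describes the effect on the memberships. Set
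$$\nu_l(\pi)=\pi(l)\,(P\pi)(l).$$

**Lemma 2.1.** *Let $\varepsilon\to0$, and suppose that $K=2$ or $P\to\mathbf 1\mathbf 1'$. Let $B=I+\Delta$, where $\|\Delta\|=O(\varepsilon)$ and the diagonal entries of $B'PB$ are $1+o(\varepsilon)$. Then, uniformly over $\pi\in\mathcal S$ and $\|h\|=O(\varepsilon)$,*
$$\mathrm{mem}\big(B^{-1}(\pi+h)\big)=\pi+Q_\pi h+\sum_{l=1}^K\nu_l(\pi)\delta_l+o(\varepsilon),\qquad \delta_l=-Q_{e_l}\Delta e_l .$$

So the error of a node is its own noise plus a weighted sum of corner errors. To measure the noise, let $p_j(\pi)=\theta_{\min}\pi'Px_j$ and define
$$H(\pi)=\sum_{j=1}^n\frac{x_jx_j'}{p_j(\pi)(1-p_j(\pi))},\qquad \Sigma(\pi)=\frac{2\log n}{\theta_{\min}^2}\,P^{-1}H(\pi)^{-1}P^{-1},$$
$$\sigma_k(\pi)^2=(e_k-\pi(k)\mathbf 1)'\,\Sigma(\pi)\,(e_k-\pi(k)\mathbf 1),\qquad r_n=\max_{k,l}\sigma_k(e_l).\tag{1}$$
Thus $\sigma_k(\pi)$ is $\sqrt{2\log n}$ times the Cramér–Rao standard deviation for $\pi(k)$ at a node with degree parameter $\theta_{\min}$.

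In these units, a deviation of size $t$ at a specified node has probability about $n^{-t^2}$. At some node of a large group it has probability about $n^{-(t^2-1)_+}$. Any node can push an observed corner outward, but the corner can recede only if the pure node itself moves. This motivates the definitions
$$\Phi_k^+(\pi,a)=\max\Big\{\sigma_k(\pi)t_0+\sum_{l}\nu_l(\pi)\sigma_k(e_l)t_l:\ (t_0^2-1)_++t_k^2+\sum_{l\ne k}(t_l^2-1)_+\le a\Big\},\tag{2}$$
$$\Phi_k^-(\pi,a)=\max\Big\{\sigma_k(\pi)t_0+\sum_{l}\nu_l(\pi)\sigma_k(e_l)t_l:\ (t_0^2-1)_++(t_k^2-1)_++\sum_{l\ne k}t_l^2\le a\Big\}.\tag{3}$$
Here $l$ runs over $1,\dots,K$ and $t_0,\dots,t_K\ge0$.

### 2.2 The algorithm: Mixed-CSC

We call the following method mixed calibrated spectral clustering (Mixed-CSC).

**Algorithm 1 (Mixed-CSC).** *Input:* $A$, $K$, and either a level $a\ge0$ or a shift $s\in[0,1/2]$. *Output:* an estimate of $\Pi$.

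1. Let $\hat\Omega=U\Lambda U'$ be the leading $K$ eigen-decomposition of $A$, and let $u_j'$ be the rows of $U$. With $\hat w_{ij}=1/[\hat\Omega(i,j)(1-\hat\Omega(i,j))]$, compute
$$y_i=\Lambda^{-1}\Big(\sum_j\hat w_{ij}u_ju_j'\Big)^{-1}\sum_j\hat w_{ij}u_jA(i,j).$$
2. Choose $K$ nodes that maximize the absolute determinant of the vectors $y_i/(\mathbf 1'U\Lambda y_i)$. Let the columns of $\hat B$ be $y_i/\sqrt{y_i'\Lambda y_i}$ for these nodes. Set
$$\hat x_i=\hat B^{-1}y_i,\qquad \hat P=\hat B'\Lambda\hat B,\qquad \hat\theta_{\min}=\min_i\mathbf 1'\hat x_i,\qquad q_i=\mathrm{mem}(\hat x_i).$$
Let $\bar q_i$ be the point of $\mathcal S$ nearest to $q_i$. Obtain $\hat\nu_l,\hat\sigma_k,\hat r,\hat\Phi_k^\pm$ by plugging in these estimates.
3. Let $N_l=\{j:q_j(l)\ge1-\sqrt{\hat r}\}$. Put $m_{kl}=\min_{j\in N_l}q_j(k)$ for $l\neq k$, and $m_{kk}=\max_{j\in N_k}q_j(k)-1$. Compute
$$\bar\pi_i(k)=q_i(k)-\sum_l\hat\nu_l(\bar q_i)\,m_{kl}.$$
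4. Return one of the following, with entries truncated to $[0,1]$:
$$\hat\Pi_a(i,k)=\bar\pi_i(k)-\tfrac12\big(\hat\Phi_k^+(\bar q_i,a)-\hat\Phi_k^-(\bar q_i,a)\big),\qquad \hat\Pi^{[s]}(i,k)=\bar\pi_i(k)+s\hat r\,(2\bar q_i(k)-1).$$

If a step is undefined, the output is arbitrary. The running time is polynomial in $n$. For $K=2$ the corrections to the two coordinates are opposite, so the output rows are probability vectors. For $K\ge3$ they need not sum exactly to one.

## 3 Theoretical analysis

Fix a sequence of models $(\Theta,\Pi,P)$ indexed by $n$. We use the following assumptions.

- (A1) For a constant $c>0$, we have $c\,\theta_{\max}\le\theta_{\min}$, $\theta_{\max}\le1-c$ and $\lambda_K(\Pi'\Pi)\ge cn$. The matrix $P$ is positive definite with entries at least $c$. Moreover $\varepsilon_n\to0$.
- (A2) Either $K=2$ or $P\to\mathbf 1\mathbf 1'$.

Positive definiteness is automatic when $K=2$.

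Take any sequence $\eta_n\to0$ with $\eta_n\ge\sqrt{\varepsilon_n}+1/\log n$. Let $\mathcal M_n$ consist of all DCMM models $(\tilde\Theta,\tilde\Pi,\tilde P)$ that satisfy (I1), (I2) and
$$(1-\eta_n)\theta_{\min}\le\tilde\theta(i)\le(1+\eta_n)\theta_{\max},\qquad \frac1n\sum_i\|\tilde x_i-x_i\|\le\eta_n\theta_{\min},$$
$$\tilde P=B'PB\ \text{ for some $B$ with }\|B-I\|\le\eta_n .$$
Our lower bounds hold even for estimators that know $\mathcal M_n$. Mixed-CSC does not use this knowledge.

The loss and the *error at level $a$* are
$$\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i,k}|(\hat\Pi-\Pi\mathcal P)(i,k)|,\qquad \mathrm{err}_n(\hat\Pi,a)=\min\Big\{z\ge0:\ \sup_{\mathcal M_n}\mathbb P\big(\ell(\hat\Pi,\tilde\Pi)>z\big)\le\tfrac15n^{-a}\Big\},$$
where $\mathcal P$ ranges over permutation matrices. The factor $1/5$ makes the level $a=0$ meaningful. Our upper bounds hold with failure probability $o(n^{-a})$.

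If the rows of $\hat\Pi$ sum to one, the Euclidean row loss of Qing and Wang equals $\sqrt2\,\ell$ for $K=2$. For general $K$ it is at least $\sqrt{K/(K-1)}\,\ell$.

The first lemma shows that the noise levels are stable.

**Lemma 3.1.** *Under (A1), the following hold uniformly in $k$ and $\pi$.*

1. *$\|\Sigma(\pi)\|\asymp\varepsilon_n^2$ and $r_n\asymp\varepsilon_n$.*
2. *$\sigma_k(\pi)$ changes by $o(\varepsilon_n)$ if $\pi$ changes by $o(1)$, or if the model is replaced by a member of $\mathcal M_n$.*
3. *If $P\to\mathbf 1\mathbf 1'$, then $\Sigma(\pi)=\Sigma(e_1)+o(\varepsilon_n^2)$ and $\sigma_k(\pi)=\sigma_k(e_k)+o(\varepsilon_n)$.*

Next we expand the pilot estimate. Let $w_{ij}=1/[\Omega(i,j)(1-\Omega(i,j))]$ and
$$H_i=\sum_jw_{ij}x_jx_j',\qquad z_i=P^{-1}H_i^{-1}\sum_jw_{ij}x_jW(i,j),\qquad \xi_i=Q_{\pi_i}z_i/\theta(i).$$

**Lemma 3.2 (Row-wise expansion).** *Assume (A1) and (A2), and fix $b>0$. With probability $1-O(n^{-b})$, after relabelling the communities, there are random vectors $\delta_1,\dots,\delta_K=O(\varepsilon_n)$ such that, uniformly in $i$,*
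$$q_i=\pi_i+\xi_i+\sum_l\nu_l(\pi_i)\delta_l+o(\varepsilon_n),\qquad \xi_i=O(\varepsilon_n).$$
*On the same event, $\hat P=P+o(1)$ and $\hat\sigma_k(\pi)=\sigma_k(\pi)+o(\varepsilon_n)$ uniformly in $k,\pi$.*

Step 3 replaces the unknown $\delta_l$ by errors whose tails can be bounded sharply.

**Lemma 3.3.** *Assume (A1) and (A2), and fix $a\ge0$ and $\eta>0$. With probability $1-o(n^{-a})$, after relabelling, for all $i$ and $k$,*
$$-\Phi_k^-(\pi_i,a)-\eta\varepsilon_n\le\bar\pi_i(k)-\pi_i(k)\le\Phi_k^+(\pi_i,a)+\eta\varepsilon_n .$$

The matching lower bound links two confidence levels. Put $f_{kl}=e_k$ for $l\ne k$ and $f_{kk}=\mathbf 1-e_k$. Call $(k,\pi)$ *inward* if, for every $l$ with $\pi(l)>0$, all entries of $\Sigma(e_l)f_{kl}$ other than the $l$-th are nonnegative. For $K=2$ every pair is inward, because the only entry concerned is a diagonal entry of $\Sigma(e_l)$.

**Lemma 3.4.** *Assume (A1) and (A2). Let $(k,\pi)$, which may depend on $n$, be inward. For every sequence of estimators and all fixed $a,b\ge0$,*
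$$\mathrm{err}_n(\hat\Pi,a)+\mathrm{err}_n(\hat\Pi,b)\ge\Phi_k^+(\pi,a)+\Phi_k^-(\pi,b)-o(\varepsilon_n).$$

These lemmas settle the case of two communities.

**Theorem 3.5.** *Let $K=2$ and assume (A1). For every fixed $a\ge0$,*
$$\inf_{\hat\Pi}\mathrm{err}_n(\hat\Pi,a)=(1+o(1))\max_{\pi\in\mathcal S}\frac{\Phi_1^+(\pi,a)+\Phi_1^-(\pi,a)}2,$$
*and $\hat\Pi_a$ attains this value.*

Under weak contrast we can treat general $K$ and all levels at once. We assume:

- (A3) $P\to\mathbf 1\mathbf 1'$, and there is $k$ such that $(k,e_k)$ is inward and $\sigma_k(e_k)=(1+o(1))r_n$.

For $K=2$, (A3) is just weak contrast. For general $K$, it holds if $P=\omega I+(1-\omega)\mathbf 1\mathbf 1'$ with $\omega\to0$ and the empirical distribution of the $(\theta(i),\pi_i)$ is invariant under permuting the communities (Section D.3). Define
$$\varphi_{\rm out}(a)=\sqrt{4+2a},\qquad \varphi_{\rm in}(a)=\begin{cases}1+\sqrt a,&a\le1,\\ \sqrt{2+2a},&a\ge1,\end{cases}$$
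$$\psi(a)=\frac{\varphi_{\rm out}(a)+\varphi_{\rm in}(a)}2,\qquad s_a=\frac{\varphi_{\rm out}(a)-\varphi_{\rm in}(a)}2 .$$
Differentiation shows that $s_a$ decreases strictly from $s_0=1/2$ to the limit $0$.

**Theorem 3.6.** *Assume (A1) and (A3). For a sequence of estimators, write $R(\hat\Pi,a)=\limsup_n\mathrm{err}_n(\hat\Pi,a)/r_n$.*

1. *For each $s\in[0,1/2]$, we have $R(\hat\Pi^{[s]},a)\le\psi(a)+|s-s_a|$ for all $a\ge0$.*
2. *For every sequence of estimators there is $s\in[0,1/2]$ such that $R(\hat\Pi,a)\ge\psi(a)+|s-s_a|$ for all $a\ge0$.*
3. *For each $a\ge0$, we have $\inf_{\hat\Pi}\mathrm{err}_n(\hat\Pi,a)=(\psi(a)+o(1))\,r_n$. No sequence of estimators attains this at two different levels, and*
$$\min_{\hat\Pi}\ \sup_{a\ge0}\ \big(R(\hat\Pi,a)-\psi(a)\big)=\tfrac14 .$$

For the standard network, the theorem becomes an exact requirement on the sparsity.

**Corollary 3.7.** *Let $\Theta=\sqrt\rho\,I$ with $\rho$ bounded away from one, and let $P=\omega I+(1-\omega)\mathbf 1\mathbf 1'$ with $0<\omega\to0$. Suppose $\Pi'\Pi/n\to I/K$ and $n\rho\omega^2/\log n\to\infty$. For a target accuracy $\zeta_n>0$, put*
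$$\Gamma_n=\frac{n\rho\,\omega^2\zeta_n^2}{(K-1)(1-\rho)\log n}.$$
*If $\liminf\Gamma_n>2\psi(a)^2$, then $\hat\Pi^{[s_a]}$ has loss at most $\zeta_n$ with probability $1-o(n^{-a})$, uniformly over $\mathcal M_n$. If $\limsup\Gamma_n<2\psi(a)^2$, no estimator has this property. The threshold is $9/2$ for $a=0$ and $9+4\sqrt5$ for $a=3$.*

We now turn to Mixed-RSC. It computes the leading eigenvectors $\hat V$ of $(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$, where $D$ is the degree matrix. It then finds corners among the normalized rows by a one-class SVM. Finally it expresses each row in terms of the corners, sets negative coefficients to zero, rescales the columns, and normalizes each row to sum to one. We take the support vectors as corners, which is the initial margin $\gamma=0$ of its SVM-cone step.

**Theorem 3.8.** *Let $K=2$, and assume (A1) and $P\to\mathbf 1\mathbf 1'$. For every deterministic sequence $\tau\ge0$ and every $a\ge0$, this version of Mixed-RSC satisfies*
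$$R(\hat\Pi^{\rm RSC},a)\ge\sqrt{4+2a}=\psi(a)+s_a>\psi(a).$$

**Remark 3.9** (Comparison to Corollary 3.8 in Qing and Wang (2020)). In the settings of Theorems 3.5 and 3.6, their order $\varepsilon_n$ cannot be improved by any method. For $K=2$, the best constant in their own loss is $\sqrt2$ times that of Theorem 3.5. In the setting of Theorem 3.8, their algorithm loses a factor of at least $4/3$ at level $0$.

**Remark 3.10** (The cost of the corners). By (10) below, under weak contrast all $|\xi_i(k)|$ are at most $(\sqrt{1+a}+\eta)r_n$ with probability $1-o(n^{-a})$. The excess of $\psi(a)$ over $\sqrt{1+a}$ therefore comes from the unknown corners. It is $1/2$ at $a=0$ and about $0.995$ at $a=3$. The two branches of $\psi$ correspond to different least favorable events in (2) at $\pi=e_k$. For $a\le1$ the whole budget $a$ is spent on the pure node, and for $a>1$ it is shared with the node being estimated.

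## 4 Conclusion

We determined how accuracy, sparsity and failure probability trade off in the DCMM model, for two communities and for symmetric weak contrast. Under weak contrast the optimal procedures differ only in one shift, and choosing that shift amounts to choosing a confidence level. The results are asymptotic and assume comparable degrees, and we report no numerical experiments. For $K\ge3$ we have not found the exact constant for the Euclidean row loss, for estimators whose rows must sum to one, or for contrast that does not vanish.

# Supplementary material

Throughout, write
$$\rho=\theta_{\min}^2,\qquad d=n\rho,\qquad \omega=\lambda_K(P)\le1,\qquad \varepsilon=\varepsilon_n=\frac{\sqrt{\log n}}{\omega\sqrt d}.$$
By (A1), $d/\log n\to\infty$ and $1/(\omega\sqrt d)=o(\varepsilon)$. Also $\Omega(i,j)\asymp\rho$ and $1-\Omega(i,j)\asymp1$. The singular values of $X$ are of order $\sqrt d$, so $\lambda_K(\Omega)\gtrsim d\omega$. The eigenvalues of $H(\pi)$ and $H_i$ are of order $n$. We fix one pure node $i_l$ in each community $l$, and write $W_i$ for row $i$ of $W$.

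## A Ideal Cone and noise levels

### A.1 Proof of Lemma 2.1

A first-order expansion gives
$$\mathrm{mem}(B^{-1}(\pi+h))=\pi+Q_\pi h-\sum_l\pi(l)Q_\pi\Delta e_l+O(\varepsilon^2).$$
Let $v=\Delta e_l$. The condition on the diagonal gives $e_l'Pv=o(\varepsilon)$. It suffices to show that $Q_\pi v=(P\pi)(l)\,Q_{e_l}v+o(\varepsilon)$.

If $P\to\mathbf 1\mathbf 1'$, then $\mathbf 1'v=o(\varepsilon)$, and both sides are $v+o(\varepsilon)$.

If $K=2$, take $l=1$ by symmetry and put $p=P(1,2)$. Then $v=v(2)(-p,1)'+o(\varepsilon)$. Moreover
$$Q_\pi(-p,1)'=\big(p+(1-p)\pi(1)\big)(-1,1)'=(P\pi)(1)\,(-1,1)' .$$
Since $(Pe_1)(1)=1$, the claim follows. ∎

### A.2 Proof of Lemma 3.1

(1) In the positive definite order, $\Sigma(\pi)\asymp(\log n/d)P^{-2}$, so $\|\Sigma(\pi)\|\asymp\varepsilon^2$. Some diagonal entry of $P^{-2}$, say the $k$-th, is at least $1/(K\omega^2)$. For $l\ne k$ this gives $\sigma_k(e_l)^2=e_k'\Sigma(e_l)e_k\gtrsim\varepsilon^2$.

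(2) In the range considered, each summand of $H(\pi)$ is a bounded Lipschitz function of $\pi$, $P$, $x_j/\sqrt\rho$ and the relative change in $\theta_{\min}$. Hence $H(\pi)$ changes by $o(n)$. Also $(B'PB)^{-1}=P^{-1}+o(1/\omega)$ when $B\to I$. So $\Sigma(\pi)$ and $\sigma_k(\pi)^2$ change by $o(\varepsilon^2)$. Now use $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$.

(3) Here $p_j(\pi)=(1+o(1))\theta_{\min}\theta(j)$ for every $\pi$, which gives the first claim. Next, $\omega\to0$ and $\mathbf 1=Pe_1+o(1)$, so $\|P^{-1}\mathbf 1\|=o(1/\omega)$. Thus $\Sigma(\pi)\mathbf 1=o(\varepsilon^2)$, and $\sigma_k(\pi)^2=e_k'\Sigma(e_1)e_k+o(\varepsilon^2)$ for every $\pi$. ∎

## B Theoretical properties of Mixed-CSC

### B.1 Proof of Lemma 3.2

All bounds below hold with probability $1-O(n^{-b})$, with constants depending on $b$. Since $b$ is arbitrary, we may take union bounds over polynomially many events.

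We use Theorem 5.2 of Lei and Rinaldo (2015). It states that if a graph has independent edges with probabilities at most $d'/n$, where $d'\ge c_0\log n$, then $\|A-\mathbb EA\|\le C(b,c_0)\sqrt{d'}$ with probability at least $1-n^{-b}$. Self-loops add at most $1$, so $\|W\|\lesssim\sqrt d$.

We also use Bernstein's inequality. For vectors $c_j$ independent of $W_i$,
$$\Big\|\sum_jc_jW(i,j)\Big\|\lesssim\Big(\rho\log n\sum_j\|c_j\|^2\Big)^{1/2}+\log n\,\max_j\|c_j\|\lesssim\sqrt{d\log n}\,\max_j\|c_j\|.\tag{4}$$
In particular, $z_i=O(\varepsilon\sqrt\rho)$ and $\xi_i=O(\varepsilon)$.

*Step 1: the linear part.* By Weyl's inequality, $\Lambda$ is positive, $\|\Lambda\|\lesssim d$, $\|\Lambda^{-1}\|\lesssim1/(d\omega)$ and $\|\hat\Omega-\Omega\|\lesssim\sqrt d$. From $U=AU\Lambda^{-1}$ we get
$$U=XG'+WU\Lambda^{-1},\qquad G=\Lambda^{-1}U'XP.\tag{5}$$
The last term of $U$ has norm $o(1)$, so the singular values of $G$ are of order $d^{-1/2}$. By (5),
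$$XG'\Lambda GX'=\hat\Omega-WUU'-UU'W+WU\Lambda^{-1}U'W=\Omega+O(\sqrt d).$$
Therefore, for every $x\in\mathbb R^K$,
$$\|G'\Lambda G-P\|\lesssim d^{-1/2},\qquad \|XPx-U\Lambda Gx\|=\|X(P-G'\Lambda G)x-WUGx\|\lesssim\|x\|.\tag{6}$$

*Step 2: row-wise bounds.* Let $A^{(i)}$ be $A$ with row and column $i$ replaced by their expectations. Its matrix $U^{(i)}$ of leading eigenvectors is independent of $W_i$, and $\|A^{(i)}-\Omega\|\le\|W\|$. Put
$$O_i=U^{(i)\prime}U,\qquad E_i=U-U^{(i)}O_i,\qquad \mu=\max_j\|u_j\|.$$
The Davis–Kahan $\sin\Theta$ theorem gives
$$\|E_i\|\lesssim\frac{\|(A-A^{(i)})U^{(i)}\|}{d\omega}\lesssim\frac{\|W_iU^{(i)}\|+\sqrt d\,\|e_i'U^{(i)}\|}{d\omega}.$$
In particular $\|E_i\|=o(1)$, so the rows of $U^{(i)}=(U-E_i)O_i^{-1}$ have norm at most $2(\mu+\|E_i\|)$. By (4),
$$\|W_iU^{(i)}\|\lesssim\sqrt{d\log n}\,\big(n^{-1/2}+\mu+\|E_i\|\big).$$
Since $\varepsilon\to0$, these bounds yield $\|E_i\|\lesssim\varepsilon(n^{-1/2}+\mu)$. They also give
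$$\|W_iU\|\le\|W_iU^{(i)}\|+\|W\|\,\|E_i\|\lesssim\sqrt{d\log n}\,(n^{-1/2}+\mu).$$
Now (5) gives $\mu\lesssim n^{-1/2}+\varepsilon\mu$. Hence, for all $i$,
$$\mu\lesssim n^{-1/2},\qquad \|W_iU\|\lesssim\sqrt{\rho\log n},\qquad \|E_i\|+\|u_i-Gx_i\|\lesssim\varepsilon n^{-1/2}.\tag{7}$$
By (5), $\hat\Omega(i,j)=x_i'G'\Lambda Gx_j+W_iUu_j+W_jUGx_i$. By (6) and (7) this equals $\Omega(i,j)+o(\rho)$. Thus $\hat w_{ij}=(1+o(1))w_{ij}$ uniformly.

*Step 3: the estimated weights.* Fix $i$ and let $c_j^\circ=\hat w_{ij}u_j-w_{ij}Gx_j$. By Step 2, $\max_j\|c_j^\circ\|=o(1/(\rho\sqrt n))$. We claim that
$$\Big\|\sum_jc_j^\circ W(i,j)\Big\|=o\big(\sqrt{\log n/\rho}\big).\tag{8}$$

Consider triples $(\tilde O,\tilde h,\tilde G)$, consisting of a $K\times K$ matrix, a $K$-vector and a $K\times K$ matrix, with entries in $n^{-3}\mathbb Z\cap[-n,n]$. For each triple put $p=U^{(i)}\tilde h$ and
$$c_j=\frac{\tilde O'U^{(i)\prime}e_j}{p(j)(1-p(j))}-w_{ij}\tilde Gx_j ,$$
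discarding triples for which a denominator vanishes. This gives polynomially many arrays, all independent of $W_i$. So (4) holds for all of them simultaneously.

Take the triple nearest to $(O_i,\,O_i\Lambda u_i,\,G)$. Since $\hat\Omega e_i=U^{(i)}O_i\Lambda u_i+E_i\Lambda u_i$, (7) gives $\|p-\hat\Omega e_i\|\lesssim\varepsilon\rho$. It also gives $\|U^{(i)}\tilde O-U\|\lesssim\varepsilon n^{-1/2}$. Consequently
$$\Big(\sum_j\|c_j-c_j^\circ\|^2\Big)^{1/2}\lesssim\frac{\varepsilon}{\rho\sqrt n}.$$
Apply (4) to the $c_j$. Apply the Cauchy–Schwarz inequality, with $\|W_i\|\lesssim\sqrt d$, to the $c_j-c_j^\circ$. This proves (8).

*Step 4: the refined rows.* By Step 2, $\hat H_i:=\sum_j\hat w_{ij}u_ju_j'=GH_iG'+o(1/\rho)$, and this matrix has eigenvalues of order $1/\rho$. We have
$$y_i-Gx_i=\Lambda^{-1}\hat H_i^{-1}\sum_j\hat w_{ij}u_j\Big[W(i,j)+(XPx_i-U\Lambda Gx_i)(j)\Big].$$
By (6), the second term in the bracket contributes $O(\sqrt\rho/(d\omega))=o(\varepsilon n^{-1/2})$. By (4) and (8), the first contributes
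$$\Lambda^{-1}(GH_iG')^{-1}G\sum_jw_{ij}x_jW(i,j)+o(\varepsilon n^{-1/2}).$$
Multiply by $G^{-1}$ and use $(G'\Lambda G)^{-1}=P^{-1}+o(1/\omega)$, which follows from (6). We obtain
$$G^{-1}y_i=x_i+z_i+o(\varepsilon\sqrt\rho).\tag{9}$$

*Step 5: the pilot corners.* Let $f=G'\Lambda U'\mathbf 1$. By (6), $f(k)=\mathbf 1'XPe_k+O(\sqrt n)\asymp n\sqrt\rho$. The linear map $\mathrm{diag}(f)G^{-1}$ sends $y_i/(\mathbf 1'U\Lambda y_i)$ to $\mathrm{mem}(\mathrm{diag}(f)\pi_i)+O(\varepsilon)$, and it does not change which nodes maximize the determinant.

After this map, the pure nodes give determinant $1+O(\varepsilon)$. Probability vectors have norm at most one. By Hadamard's inequality, each selected probability vector therefore has norm $1-O(\varepsilon)$, and so lies within $O(\varepsilon)$ of a vertex. These vertices are distinct, because the absolute determinant tends to one.

After relabelling, $B=G^{-1}\hat B$ is thus $I+O(\varepsilon)$. The matrix $\hat P=B'G'\Lambda GB$ has unit diagonal. By (6), the diagonal entries of $B'PB$ are $1+O(d^{-1/2})=1+o(\varepsilon)$. Since $\hat x_i=B^{-1}G^{-1}y_i$, the expansion of $q_i$ follows from (9) and Lemma 2.1.

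Finally, $\hat x_i=x_i+O(\varepsilon\sqrt\rho)$, $\hat P=P+o(1)$ and $\hat P^{-1}=P^{-1}+o(1/\omega)$. The argument for Lemma 3.1(2) then gives the claim on $\hat\sigma_k$. ∎

### B.2 Proof of Lemma 3.3

Fix $k$ and a small $\gamma>0$, and set $T_i=\xi_i(k)/(\sigma_k(\pi_i)+\gamma\varepsilon)$.

*Step 1: joint tails.* The covariance of $z_i$ is $P^{-1}H_i^{-1}P^{-1}$. The matrix
$$\theta(i)^2H_i=\sum_j\frac{\theta(i)\,x_jx_j'}{\pi_i'Px_j\,(1-\theta(i)\pi_i'Px_j)}$$
can only decrease when the explicit factors $\theta(i)$ are replaced by $\theta_{\min}$. Hence $\theta(i)^2H_i\succeq\rho H(\pi_i)$, and $\mathrm{Var}(T_i)\le1/(2\log n)$.

Each $T_i$ is a linear form in $W_i$ with coefficients $O(1/\sqrt{d\log n})=o(1/\log n)$. Two such forms share only one variable. So, for a set $S$ of at most $K+1$ nodes and a unit vector $v\in\mathbb R^S$, the sum $\sum_{i\in S}v_iT_i$ has variance at most $(1+o(1))/(2\log n)$. By Bernstein's inequality, it exceeds a fixed $t>0$ with probability at most $n^{-t^2+o(1)}$. Using arbitrarily fine finite nets of the unit sphere, we get for each fixed $u>0$, uniformly in $S$,
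$$\mathbb P\Big(\sum_{i\in S}T_i^2\ge u\Big)\le n^{-u+o(1)}.$$

Let $\mathcal I=\{i_1,\dots,i_K\}$. We claim that, with probability $1-o(n^{-a})$,
$$\sum_{i\in S\cap\mathcal I}T_i^2+\sum_{i\in S\setminus\mathcal I}(T_i^2-1)_+\le a+\gamma\qquad\text{whenever }|S|\le K+1.\tag{10}$$
Suppose (10) fails. Delete the nodes of $S\setminus\mathcal I$ with $T_i^2\le1$, and suppose $j$ nodes outside $\mathcal I$ remain. Then $\sum_{S}T_i^2>a+\gamma+j$. There are $O(n^j)$ such sets, so the total probability is at most $n^{-a-\gamma+o(1)}$.

*Step 2: the corner correction.* Work on the event (10) and on the event of Lemma 3.2 with $b=a+1$. Since $\hat r\asymp\varepsilon$, the set $N_l$ contains $i_l$, and each $j\in N_l$ has $\pi_j=e_l+o(1)$. So the $N_l$ are disjoint, and $q_j=\pi_j+\xi_j+\delta_l+o(\varepsilon)$ on $N_l$. Hence $m_{kl}=\delta_l(k)+\chi_l+o(\varepsilon)$, where
$$\chi_l=\min_{j\in N_l}\big(\pi_j(k)+\xi_j(k)\big)\quad(l\ne k),\qquad \chi_k=\max_{j\in N_k}\big(\pi_j(k)-1+\xi_j(k)\big).$$
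Let $j_l$ attain the extremum. Since $0\le\pi_j(k)\le1$,
$$\xi_{j_l}(k)\le\chi_l\le\xi_{i_l}(k)\quad(l\ne k),\qquad \xi_{i_k}(k)\le\chi_k\le\xi_{j_k}(k).$$
The vectors $\delta_l$ cancel in $\bar\pi_i$, which leaves
$$\bar\pi_i(k)-\pi_i(k)=\xi_i(k)-\sum_l\nu_l(\pi_i)\chi_l+o(\varepsilon)\le\xi_i(k)-\nu_k(\pi_i)\xi_{i_k}(k)-\sum_{l\ne k}\nu_l(\pi_i)\xi_{j_l}(k)+o(\varepsilon).$$

Suppose first that $i$ is $i_k$ or one of the $j_l$ with $l\ne k$. Then the corresponding weight is $1-o(1)$ and the other weights are $o(1)$. The right side is then $o(\varepsilon)$.

Otherwise the $K+1$ nodes are distinct. Put $t_0=|T_i|$, $t_k=|T_{i_k}|$ and $t_l=|T_{j_l}|$ for $l\neq k$. By (10), these numbers satisfy the constraint in (2) with $a+\gamma$ in place of $a$. By Lemma 3.1(2), the right side is at most $\Phi_k^+(\pi_i,a+\gamma)+O(\gamma\varepsilon)+o(\varepsilon)$.

Replacing every $t_l^2$, $0\le l\le K$, by $(t_l^2-\gamma)_+$ turns a point feasible for $a+\gamma$ into one feasible for $a$. So $\Phi_k^\pm(\pi,a+\gamma)\le\Phi_k^\pm(\pi,a)+O(\sqrt\gamma\,\varepsilon)$. Choosing $\gamma$ small proves the upper inequality. The lower inequality follows in the same way from (3), using the nodes $i$, $j_k$ and $i_l$ for $l\ne k$. ∎

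## C The lower bound

### C.1 Hiding a few nodes

A *configuration* assigns a position $\tilde x_j\in\mathbb R^K$ to each node, and has edge probabilities $\tilde x_i'P\tilde x_j$. In every configuration below, $\tilde x_j=x_j$ for all but $o(n)$ nodes, and the other positions lie within $o(\sqrt\rho)$ of $\sqrt\rho\,\mathcal S$.

**Lemma C.1.** *Assume (A1), and fix $a\ge0$ and $\eta\in(0,1)$. Let $\mathbb P$ be the law of $A$ under a configuration. Take a bounded number of disjoint groups of nodes $C_g$, each a singleton or of size $n^{1-o(1)}$. Suppose the nodes of $C_g$ share a position $\sqrt\rho(\pi^g+o(1))$ with $\pi^g\in\mathcal S$. Let vectors $v_g$ satisfy $v_g'\Sigma(\pi^g)^{-1}v_g=(1-\eta)^2t_g^2$, where*
$$\sum_{|C_g|=1}t_g^2+\sum_{|C_g|>1}(t_g^2-1)_+\le a .$$
*Let $\mathbb P_*$ be the law obtained by choosing one node uniformly from each $C_g$, independently, and adding $\sqrt\rho\,v_g$ to its position. Then, uniformly over events $F$,*
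$$\mathbb P(F)\le\tfrac15n^{-a}\quad\Longrightarrow\quad\mathbb P_*(F)\le5^{-1/2}+o(1).$$

*Proof.* Discard the groups with $t_g=0$, and put $\kappa_g=(1-\eta)^2t_g^2$. Since $\|v_g\|\lesssim\varepsilon$, the moves change every edge probability and its complement by a factor $1+o(1)$. So the likelihood ratio of any single entry of $A$ is $1+o(1)$, deterministically.

For $i\in C_g$, let $Z_i$ be the likelihood ratio of the entries $A(i,j)$, $j\ne i$, when node $i$ alone is moved. The $\chi^2$ divergences of these entries sum to
$$(1+o(1))\,\rho\,v_g'PH(\pi^g)Pv_g=(2\kappa_g+o(1))\log n .$$
When a tuple $(i^g)$ is moved, the full likelihood ratio is $(1+o(1))\prod_gZ_{i^g}$, because the two expressions differ in only $O(1)$ entries. For the same reason, a product of a bounded number of $Z_i$ with distinct indices has $\mathbb P$-expectation $1+o(1)$.

Under the law with $(i^g)$ moved, a second-order expansion shows that $\log Z_{i^g}$ has mean $(\kappa_g+o(1))\log n$ and variance $O(\log n)$. Fix $\gamma>0$. By Chebyshev's inequality, $Z_{i^g}\le n^{\kappa_g+\gamma}$ for all $g$ with probability $1-o(1)$. Set
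$$\bar Z=\prod_g\frac1{|C_g|}\sum_{i\in C_g}Z_i\,1\{Z_i\le n^{\kappa_g+\gamma}\}.$$
Then
$$\mathbb P_*(F)\le(1+o(1))\,\mathbb E[\bar Z1_F]+o(1)\le(1+o(1))\sqrt{\mathbb E[\bar Z^2]\,\mathbb P(F)}+o(1).$$
Expand $\bar Z^2$. Whenever a node occurs twice, bound one of its two factors by the truncation level. This gives
$$\mathbb E[\bar Z^2]\le(1+o(1))\prod_g\Big(1+\frac{n^{\kappa_g+\gamma}}{|C_g|}\Big).$$
If $a=0$, no singleton remains and every $\kappa_g\le(1-\eta)^2$. The product is then $1+o(1)$ for small $\gamma$. If $a>0$, use $(\kappa_g-1)_+\le(1-\eta)^2(t_g^2-1)_+$. The product is then at most $n^{(1-\eta)^2a+O(\gamma)+o(1)}\le n^a$ for small $\gamma$. In both cases $\mathbb E[\bar Z^2]\le(1+o(1))n^a$, which proves the lemma. ∎

### C.2 Proof of Lemma 3.4

We construct two models in $\mathcal M_n$ that can both imitate a third configuration, at costs $a$ and $b$.

*Step 1: directions.* Fix $\eta\in(0,1)$. Let $t^+$ maximize (2) at level $a$, and let $t^-$ maximize (3) at level $b$. We may take $t_l^\pm=0$ whenever $\pi(l)=0$. Put $t_l=t_l^++t_l^-$ for $0\le l\le K$, and
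$$g_0=(1-\eta)\frac{\Sigma(\pi)(e_k-\pi(k)\mathbf 1)}{\sigma_k(\pi)},\qquad g_l=(1-\eta)\frac{\Sigma(e_l)f_{kl}}{\sigma_k(e_l)},\qquad \pi^*=(1-\sqrt\varepsilon)\pi+\frac{\sqrt\varepsilon}K\mathbf 1 .$$
The vectors $g_0,\dots,g_K$ are $O(\varepsilon)$. They satisfy $g_0'\Sigma(\pi)^{-1}g_0=g_l'\Sigma(e_l)^{-1}g_l=(1-\eta)^2$, and
$$(Q_\pi g_0)(k)=(1-\eta)\sigma_k(\pi),\qquad (Q_{e_l}g_l)(k)=\begin{cases}(1-\eta)\sigma_k(e_l),&l\ne k,\\-(1-\eta)\sigma_k(e_k),&l=k.\end{cases}\tag{11}$$

*Step 2: three configurations.* Let $m=\lfloor n/\log^2n\rfloor$. Fix $(K+2)m+K+1$ nodes outside $\{i_1,\dots,i_K\}$. Divide them uniformly at random into $K+2$ labelled groups of size $m$ and single nodes $o_0,\dots,o_K$.

In all three configurations, the groups sit at $\sqrt\rho$ times
$$e_1,\ \dots,\ e_K,\qquad \pi^*-t_0^+g_0,\qquad \pi^*+t_0^-g_0 .$$
The single nodes sit at $\sqrt\rho$ times the vectors in the table. All other nodes keep their positions $x_j$.

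| Node | Configuration $+$ | Configuration $*$ | Configuration $-$ |
|---|---|---|---|
| $o_0$ | $\pi^*-t_0^+g_0$ | $\pi^*$ | $\pi^*+t_0^-g_0$ |
| $o_l$, $l\notin\{0,k\}$ | $e_l$ | $e_l-t_l^+g_l$ | $e_l-t_lg_l$ |
| $o_k$ | $e_k-t_kg_k$ | $e_k-t_k^-g_k$ | $e_k$ |

*Step 3: configurations $\pm$ are models in $\mathcal M_n$.* Let column $l$ of $B^\pm$ be the position of $o_l$ in configuration $\pm$, rescaled so that $P^\pm=B^{\pm\prime}PB^\pm$ has unit diagonal. Then $B^\pm=I+O(\varepsilon)$.

Because $(k,\pi)$ is inward, the off-diagonal entries of $B^\pm$ are nonpositive. The Neumann series then shows that $(B^\pm)^{-1}$ is entrywise nonnegative. Every position $\tilde x_j$, except possibly those of $o_1,\dots,o_K$, is a nonnegative vector. So $x_j^\pm=(B^\pm)^{-1}\tilde x_j$ is nonnegative for these nodes, while $o_l$ is a pure node of community $l$.

The matrix $P^\pm$ is positive definite with unit diagonal, so its entries are at most one. They are positive because $P^\pm=P+O(\varepsilon)$. Thus $(x_j^\pm,P^\pm)$ defines a DCMM model that satisfies (I1) and (I2) and has the edge probabilities of configuration $\pm$. Its degree parameters are within a factor $1+O(\varepsilon)$ of $[\theta_{\min},\theta_{\max}]$. Also $n^{-1}\sum_j\|x_j^\pm-x_j\|\lesssim(\varepsilon+m/n)\sqrt\rho$. So it belongs to $\mathcal M_n$ for large $n$. Denote its membership matrix by $\Pi^\pm$.

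Apply Lemma 2.1 with $B=B^\pm$. The vector $\delta_l$ is zero if column $l$ is $e_l$, and is $t_lQ_{e_l}g_l+O(\varepsilon^2)$ otherwise. By (11),
$$\begin{aligned}\Pi^-(o_0,k)-\Pi^+(o_0,k)&=(1-\eta)\Big[\sigma_k(\pi)t_0+\sum_{l=1}^K\nu_l(\pi)\sigma_k(e_l)t_l\Big]+o(\varepsilon)\\&=(1-\eta)\big[\Phi_k^+(\pi,a)+\Phi_k^-(\pi,b)\big]+o(\varepsilon).\end{aligned}\tag{12}$$

*Step 4: change of measure.* Define
$$F^+=\{\ell(\hat\Pi,\Pi^+)>\mathrm{err}_n(\hat\Pi,a)\},\qquad F^-=\{\ell(\hat\Pi,\Pi^-)>\mathrm{err}_n(\hat\Pi,b)\}.$$
Let $\mathbb P_*$ be the joint law of the random division and of $A$ drawn from configuration $*$.

In configuration $+$, merge $o_0$ into the group at $\pi^*-t_0^+g_0$, and merge each $o_l$ with $l\notin\{0,k\}$ into the group at $e_l$. Condition on the resulting labelled groups and on $o_k$. This fixes configuration $+$ and $\Pi^+$, and $F^+$ has probability at most $n^{-a}/5$ under that model.

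Under this conditioning, the merged nodes are independent and uniform in their groups. Configuration $*$ is obtained by moving them and the singleton $o_k$, with $v_l=\pm t_l^+g_l$ for $0\le l\le K$. The constraint in (2) is exactly the hypothesis of Lemma C.1. Hence $\mathbb P_*(F^+)\le5^{-1/2}+o(1)$.

In configuration $-$, merge $o_0$ and $o_k$ into their groups instead, and treat the other $o_l$ as singletons. The constraint in (3) gives $\mathbb P_*(F^-)\le5^{-1/2}+o(1)$.

Since $2/\sqrt5<1$, some outcome lies in neither event. We may assume that both errors are below $1/4$, since the lemma is trivial otherwise. Row $i_l$ of both $\Pi^+$ and $\Pi^-$ is $e_l'+o(1)$, so the two losses are attained by the same permutation. The triangle inequality at entry $(o_0,k)$ shows that $\mathrm{err}_n(\hat\Pi,a)+\mathrm{err}_n(\hat\Pi,b)$ is at least (12). As $\eta$ is arbitrary, the lemma follows. ∎

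## D Proofs of the main results

Every sequence of members of $\mathcal M_n$ inherits (A1), with a smaller $c$, and (A2). By Lemma 3.1(2), its functions $\Phi_k^\pm$ and its $r_n$ differ from those of the central model by $o(\varepsilon)$. So Lemmas 3.2 and 3.3 apply uniformly over $\mathcal M_n$. Truncation to $[0,1]$ never increases the loss.

### D.1 Proof of Theorem 3.5

For $K=2$ we have $\sigma_1=\sigma_2$ and $\Phi_2^\pm=\Phi_1^\mp$. The maximum in the theorem is of order $\varepsilon$ by Lemma 3.1(1). The lower bound is Lemma 3.4 with $b=a$ and a maximizing $\pi$.

For the upper bound, the feasible sets in (2) and (3) are bounded. Lemmas 3.1 and 3.2 therefore give $\hat\Phi_k^\pm(\bar q_i,a)=\Phi_k^\pm(\pi_i,a)+o(\varepsilon)$. Up to $o(\varepsilon)$, the estimator $\hat\Pi_a$ subtracts the midpoint of the interval in Lemma 3.3. Its error is thus at most half the length of that interval, plus $o(\varepsilon)$. ∎

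### D.2 Proof of Theorem 3.6

We first note that
$$\max\{t_0+t_1:(t_0^2-1)_++(t_1^2-1)_+\le a\}=\varphi_{\rm out}(a),\qquad \max\{t_0+t_1:(t_0^2-1)_++t_1^2\le a\}=\varphi_{\rm in}(a).$$
In the first problem we may assume $t_0,t_1\ge1$, and the optimum is $t_0=t_1=\sqrt{1+a/2}$. In the second we may assume $t_0\ge1$. The optimum is $(1,\sqrt a)$ if $a\le1$, and $t_0=t_1=\sqrt{(1+a)/2}$ otherwise.

By Lemma 3.1(3), the objective in (2) and (3) is $\sigma_k(e_k)\sum_l\pi(l)(t_0+t_l)+o(\varepsilon)$. Hence, up to $o(\varepsilon)$,
$$\begin{aligned}\Phi_k^+(\pi,a)&\le\sigma_k(e_k)\big[\pi(k)\varphi_{\rm in}(a)+(1-\pi(k))\varphi_{\rm out}(a)\big],\\ \Phi_k^-(\pi,a)&\le\sigma_k(e_k)\big[\pi(k)\varphi_{\rm out}(a)+(1-\pi(k))\varphi_{\rm in}(a)\big],\end{aligned}\tag{13}$$
with equality at $\pi=e_k$.

(1) The estimator $\hat\Pi^{[s]}$ adds $sr_n(2\pi_i(k)-1)+o(\varepsilon)$ to $\bar\pi_i(k)$. Use Lemma 3.3, (13) and $\sigma_k(e_k)\le r_n$. In either direction, the error is at most $r_n$ times a convex combination of $\varphi_{\rm in}(a)+s$ and $\varphi_{\rm out}(a)-s$, plus $2\eta\varepsilon$. The larger of these two numbers is $\psi(a)+|s-s_a|$.

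(2) Lemma 3.4 at the pair $(k,e_k)$ of (A3) gives, for all $a,b\ge0$,
$$\mathrm{err}_n(\hat\Pi,a)+\mathrm{err}_n(\hat\Pi,b)\ge\big(\varphi_{\rm in}(a)+\varphi_{\rm out}(b)-o(1)\big)r_n.\tag{14}$$
Write $R(a)=R(\hat\Pi,a)$. If $R\equiv\infty$ there is nothing to prove. Otherwise $s^*=\inf_a(R(a)-\varphi_{\rm in}(a))$ is finite by (14), and
$$R(a)\ge\max\{\varphi_{\rm in}(a)+s^*,\ \varphi_{\rm out}(a)-s^*\}=\psi(a)+|s^*-s_a|\qquad\text{for all }a .$$
Let $s$ be the point of $[0,1/2]$ nearest to $s^*$. Then $|s-s_a|\le|s^*-s_a|$ for all $a$.

(3) Use (14) with $b=a$, and part (1) with $s=s_a$. By part (2), optimality at levels $a$ and $b$ forces $s_a=s=s_b$, and so $a=b$. Finally, $\sup_a|s-s_a|=\max(s,\tfrac12-s)$, whose minimum is $1/4$. ∎

### D.3 Symmetric networks and proof of Corollary 3.7

Let $P=\omega I+(1-\omega)\mathbf 1\mathbf 1'$ with $\omega\to0$, and put $J=I-\mathbf 1\mathbf 1'/K$. Then $P^{-1}=J/\omega+O(1)$ and
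$$H(\pi)=\sum_j\frac{\theta(j)\,\pi_j\pi_j'}{\theta_{\min}(1-\theta_{\min}\theta(j))}+o(n).$$
Suppose this matrix is invariant under permuting the communities, up to $o(n)$. Then $\Sigma(\pi)=\beta J+o(\varepsilon^2)$ for a scalar $\beta\asymp\varepsilon^2$. All the $\sigma_k(e_l)^2$ equal $(1+o(1))\beta(K-1)/K$. The entries of $\Sigma(e_k)(\mathbf 1-e_k)$ other than the $k$-th equal $(1+o(1))\beta/K>0$. So (A3) holds.

In Corollary 3.7, (A1) holds and $H(\pi)=nI/(K(1-\rho))+o(n)$. Thus we may take $\beta=2K(1-\rho)\log n/(n\rho\omega^2)$, and
$$r_n^2=(2+o(1))\frac{(K-1)(1-\rho)\log n}{n\rho\omega^2}.$$
Hence $\Gamma_n=(2+o(1))\zeta_n^2/r_n^2$. The corollary follows from Theorem 3.6, whose upper bound was proved with failure probability $o(n^{-a})$. Finally, $2\psi(0)^2=9/2$ and $2\psi(3)^2=(\sqrt{10}+\sqrt8)^2/2=9+4\sqrt5$. ∎

### D.4 Proof of Theorem 3.8

*Step 1: a specified row of $\hat V$ is accurate.* Consider any configuration as in Section C.1, with position matrix $\tilde X$, and let $W=A-\tilde XP\tilde X'$. Put
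$$S=(d+\tau)^{1/2}(D+\tau I)^{-1/2},\qquad L=SAS.$$
Then $L$ is a multiple of the regularized Laplacian. With probability tending to one, $\|W\|\lesssim\sqrt d$ and the diagonal entries of $S$ are of order one. The diagonal matrix $\hat E$ of the two leading eigenvalues of $L$ is then positive, with $\|\hat E^{-1}\|\lesssim1/(d\omega)$. The other eigenvalues are $O(\sqrt d)$.

As in (5), $S^{-1}\hat V=\tilde XG'+WS\hat V\hat E^{-1}$ for a matrix $G$ whose singular values are of order $d^{-1/2}$. We will show that $\|W_iS\hat V\|=O_P(\sqrt\rho)$ for each specified node $i$. This implies that
$$\hat V'e_i\ \text{ is a positive multiple of }\ G\big(\tilde x_i+o_P(\varepsilon\sqrt\rho)\big).\tag{15}$$

Define $A^{(i)}$ as in Section B.1. Let $S^{(i)},V^{(i)},E^{(i)}$ be the analogues of $S,\hat V,\hat E$ computed from $A^{(i)}$ and its row sums. They are independent of $W_i$. Row $i$ of $A^{(i)}$ has no noise, so the same decomposition gives $\|e_i'V^{(i)}\|=O_P(n^{-1/2})$.

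Put $M=S^{(i)}S^{-1}$ and $Y=MV^{(i)}$, so that $SY=S^{(i)}V^{(i)}$. We have $|M(j,j)-1|\lesssim|W(i,j)|/d$ for $j\ne i$, and $M(i,i)-1=O_P(d^{-1/2})$. Taking second moments conditionally on $A^{(i)}$ gives
$$\|W_iSY\|=O_P(\sqrt\rho),\qquad \|(M^{-1}-M)V^{(i)}\|=O_P\big((dn)^{-1/2}\big).$$
It follows that $\|(A-A^{(i)})SY\|\le\|W_iSY\|+\|W_i\|\,\|e_i'SY\|=O_P(\sqrt\rho)$.

The eigenvalue equation for $V^{(i)}$ can be written as
$$LY(E^{(i)})^{-1}=Y+(M^{-1}-M)V^{(i)}+S(A-A^{(i)})SY(E^{(i)})^{-1}=Y+o_P(n^{-1/2}).$$
Multiply by $I-\hat V\hat V'$. The left side then has norm $o_P(1)\|(I-\hat V\hat V')Y\|$. Hence $Y=\hat V\hat V'Y+o_P(n^{-1/2})$. Since $Y'Y=I+o_P(1)$, the singular values of $\hat V'Y$ tend to one. Therefore
$$\|W_iS\hat V\|\lesssim\|W_iSY\|+\sqrt d\cdot o_P(n^{-1/2})=O_P(\sqrt\rho),$$
which proves (15).

*Step 2: the form of the output.* All edge probabilities are of order $\rho\gg\log n/n$, so the graph is connected with probability tending to one. By Perron's theorem, the normalized rows of $\hat V$ then lie in an open half-circle. The support vectors of the one-class SVM are the two extreme points among them, and every row is a nonnegative combination of these two. So no coefficient is truncated. The output has the form $\hat\pi_i=\mathrm{mem}(C\hat V'e_i)\ge0$ for a single invertible matrix $C$.

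*Step 3: two displaced nodes.* Starting from the central model, place two groups of $m=\lfloor n/\log^2n\rfloor$ nodes at $\sqrt\rho\,e_1$. Place one more node at $\sqrt\rho\,e_2$ and one at $\sqrt\rho\,\mathbf 1/2$. This model lies in $\mathcal M_n$. Call its membership matrix $\Pi^0$.

Fix $\eta\in(0,1)$, and put $t=\sqrt{1+a/2}$ and $g=(1-\eta)\Sigma(e_1)e_2/\sigma_2(e_1)$. Move a uniform node $o_-$ of the first group by $-\sqrt\rho\,tg$, and a uniform node $o_+$ of the second by $\sqrt\rho\,tg$. Since $2(t^2-1)=a$, Lemma C.1 applies. Under the new law, with probability at least $1/2$,
$$\ell(\hat\Pi^{\rm RSC},\Pi^0)\le\mathrm{err}_n(\hat\Pi^{\rm RSC},a).$$
We may assume that the right side is $O(\varepsilon)$, since otherwise $R(\hat\Pi^{\rm RSC},a)=\infty$.

Take an outcome on which this inequality and Step 2 hold, and on which (15) holds for $o_-$, $o_+$ and the two single nodes. Relabel the communities optimally. For these four nodes, $\hat\pi_i(2)=f(s_i)$, where $f$ is a fractional linear map and $s_i=\mathrm{mem}(\tilde x_i)(2)+o(\varepsilon)$.

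At three points tending to $0$, $1/2$ and $1$, the values of $f$ tend to $0$, $1/2$ and $1$. A fractional linear map depends continuously on three such point-value pairs. Hence $f'\to1$ uniformly on $[-1,1]$. Since $f(s_{o_-})\ge0$,
$$\hat\pi_{o_+}(2)\ge(1-o(1))(s_{o_+}-s_{o_-})=2t(1-\eta)\sigma_2(e_1)-o(\varepsilon).$$
But $\Pi^0(o_+,2)=0$, so $\mathrm{err}_n(\hat\Pi^{\rm RSC},a)$ is at least this quantity. By Lemma 3.1(3), $\sigma_2(e_1)=(1+o(1))r_n$. Since $2t=\sqrt{4+2a}$ and $\eta$ is arbitrary, the theorem follows. ∎
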